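# Dynamic Fluid Policy for Online Resource Allocation: The Exact Order of the Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the dynamic fluid (re-solving) policy loses against the optimal online policy in multi-resource allocation. Chen and Zhang (2026) proved that this gap is bounded for non-degenerate problems whose fluid value has a Hölder continuous Hessian. We assume only that the shadow prices are Lipschitz in the inventory. When the fluid value is strongly concave and the binding set is fixed, we show that the gap is comparable, from above and below, to an explicit integral measuring how far the shadow prices are from affine. This gives a necessary and sufficient condition for a bounded gap. For a continuous Hessian we also find the leading constant of the gap. The sharp smoothness thresholds follow: Dini continuity for the logarithmic expansion of the value, and square-Dini continuity for a bounded gap. In particular, the gap can be unbounded in a multisecretary problem with a continuous positive density.

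*Subject classifications:* Online resource allocation, re-solving, optimality gap, martingale duality.

## 1 Introduction

We consider a decision maker who allocates several resources to $n$ independent opportunities, which arrive one at a time from a known distribution. Dynamic programming gives the optimal online policy but is impractical with many resources. The usual substitute is the *dynamic fluid policy*. In each period it computes shadow prices from a deterministic relaxation and takes the best feasible action at those prices.

Chen and Zhang (2026) give the most precise comparison of the two policies that we know. Under non-degeneracy conditions, they show that both values equal $n\phi^{\mathrm F}-\Gamma\log n+O(1)$, where $\phi^{\mathrm F}$ is the fluid value and $\Gamma$ is explicit. The optimality gap is then bounded. Their theorem requires a Hölder continuous Hessian of $\phi^{\mathrm F}$, which the standard conditions of Bray (2025) do not provide. It leaves open whether this requirement can be dropped, and how large the gap is without it.

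Theorem 4.1 answers both questions. With $h$ periods left, the inventory per period has received a roughly Gaussian shock of size $h^{-1/2}$. Regress the shadow price linearly on this shock, and accumulate the residual variance over $h\le n$. Call the total $S_n$. For Lipschitz prices and a strongly concave fluid value, we prove

$$1+V_n^{\mathrm{OPT}}-V_n^{\mathrm F}\ \asymp\ 1+S_n .$$

Thus the gap is bounded exactly when $S_n$ is. We also compute $V_n^{\mathrm F}$ up to $O(1)$ without assuming that a Hessian exists at the initial state.

Now suppose that the Hessian is continuous with modulus $\omega$. Then we find the leading constant of the gap, and the two conclusions of Chen and Zhang have different thresholds. Their expansion holds if $\int_0^1\omega(s)\,ds/s<\infty$. This part does not need strong concavity, so it contains their theorem. In the strongly concave case, the gap is bounded under the weaker condition $\int_0^1\omega(s)^2\,ds/s<\infty$. Both conditions are sharp for every modulus. For example, one instance satisfying Bray's conditions has a gap asymptotic to $\frac{\log 2}{4}\log\log n$.

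The proof splits the price process of the dynamic fluid policy into a martingale and an orthogonal remainder. The martingale serves as a Lagrange multiplier and bounds the value of every online policy. The remainder tells us how to move consumption across time to improve on the dynamic fluid policy. Both steps produce the squared norm of the remainder, which we then compare with $S_n$.

Section 2 sets up the model and Section 3 lists the assumptions. Section 4 states the theorem, Section 5 applies it, and Section 6 proves it. Supporting estimates are in the appendices.

### 1.1 Related Literature

**Fluid Policies under Non-Degeneracy Conditions** With continuous rewards, re-solving has logarithmic or nearly logarithmic loss against the fluid and offline benchmarks (Lueker 1998, Li and Ye 2021, Balseiro et al. 2023, Bray 2025). Wang and Wang (2022) prove a bounded gap against the optimal online policy in a pricing model with a three times differentiable revenue function. Kong and Murthy (2026) compare re-solving with the optimal policy through extreme value asymptotics. Arlotto et al. (2026) show that the two have the same limit law in a unit-reward knapsack problem.

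**Comparison with Chen and Zhang (2026)** We use their model and their fixed binding set condition, and we adapt their handling of slack resources. They bound each value by summing one-period losses along its own trajectory. We compare the two values through a common reference walk, which also gives lower bounds on their difference.

Several of our tools are known. The martingale property of the normalized inventory goes back at least to Jasin and Kumar (2012), and Wang and Wang (2022) couple the noise of different policies. Martingale shadow prices and the associated duality appear in Akan and Ata (2009) and Ata and Akan (2015); see also Brown et al. (2010). The quantity $S_n$ is a Gaussian version of the square functions of Dorronsoro (1985) and Jones (1990).

**Beyond Non-Degeneracy Conditions** Besbes et al. (2024), Chen and Wang (2025), Jiang et al. (2025), and Zhang (2026) study degenerate problems against the offline benchmark. Re-solving is known to perform poorly when the reward support has gaps. Our examples have densities bounded above and below on an interval. We do not treat changes in the binding set.

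### 1.2 Notation and Terminology

We write $|\cdot|$ for the Euclidean or operator norm, $\|\cdot\|_p$ for the $L^p$ norm of a random vector, and $|v|_A^2=v^{\mathrm T}Av$. A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The constant $C$ may change from line to line, and $a\asymp b$ means $a/C\le b\le Ca$. Logarithms are natural.

## 2 Problem Formulation and the Dynamic Fluid Policy

### 2.1 The Online Resource Allocation Problem

There are $m$ resources with initial inventory $c=n\rho$. The opportunities $\theta_1,\dots,\theta_n$ are independent copies of $\theta=(R_a,B_a)_{a\in\mathcal A}$, where $\mathcal A$ is finite. Action $a$ earns $R_a\in\mathbb R$ and consumes $B_a\in\mathbb R_+^m$. Action $0$ earns and consumes nothing.

**Assumption 2.1.** For finite constants $\bar r$ and $\bar b$, we have $\mathbb E\max_aR_a^+\le\bar r$, and every entry of every $B_a$ is at most $\bar b$.

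An online policy sees $\theta_k$ and then chooses an action that the remaining inventory can cover. Let $V_n^{\mathrm{OPT}}(c)$ be the optimal expected total reward.

### 2.2 Fluid Relaxation and the Dynamic Fluid Policy

The fluid relaxation imposes the resource constraints in expectation. For $\rho>0$, its value per period has the dual form

$$\phi^{\mathrm F}(\rho)=\min_{p\in\mathbb R^m_+}\Big\{p\cdot\rho+\mathbb E\max_a(R_a-p\cdot B_a)\Big\}.\tag{1}$$

With $h$ periods and inventory $c'$ remaining, the dynamic fluid policy takes a minimizer $p$ of (1) at $c'/h$. It chooses the feasible action that maximizes $R_a-p\cdot B_a$, breaking ties by smallest index. Once a resource is exhausted, any nonnegative price may be used. We denote its value by $V_n^{\mathrm F}(c)$ and set

$$\mathrm{Gap}_n(\rho)=V_n^{\mathrm{OPT}}(n\rho)-V_n^{\mathrm F}(n\rho)\ge0.$$

## 3 The Non-Degeneracy Conditions

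A subscript $\mathsf B$ denotes projection onto the coordinates in $\mathsf B$.

**Assumption 3.1 (Lipschitz Prices).** There are an open set $\mathcal U\subseteq(0,\infty)^m$, a set $\mathsf B$ of $d\ge1$ resources, and a differentiable function $\phi$ on $\mathcal U_{\mathsf B}$ such that $\phi^{\mathrm F}(\rho)=\phi(\rho_{\mathsf B})$ on $\mathcal U$. The price map $\lambda=\nabla\phi$ is locally Lipschitz.

For $y\in\mathcal U_{\mathsf B}$, the *static action* $a(y)$ is the smallest-index maximizer of $R_a-\lambda(y)\cdot B_{a,\mathsf B}$ over all of $\mathcal A$. Put $Y(y)=B_{a(y),\mathsf B}$ and $\mu(y)=\mathbb EB_{a(y)}$.

**Assumption 3.2 (Fixed Binding Set).** For $\rho\in\mathcal U$, we have $\mu_j(\rho_{\mathsf B})=\rho_j$ if $j\in\mathsf B$ and $\mu_j(\rho_{\mathsf B})<\rho_j$ otherwise. The map $\mu$ is continuous.

**Assumption 3.3 (Responsive Prices).** On each compact subset of $\mathcal U_{\mathsf B}$, we have $|y-y'|\le C|\lambda(y)-\lambda(y')|^\beta$ for some $C<\infty$ and $\beta\in(0,1]$.

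We call the problem *strongly concave* if one can always take $\beta=1$. In that case $-\nabla^2\phi\succeq I/C$ almost everywhere on compact sets.

**Lemma 3.1.** *Assumptions 3.1–3.3 of Chen and Zhang (2026) imply ours. If their margin exponent is one, the problem is strongly concave.*

The proof is in Appendix D. The margin exponent is one in all three of their applications.

## 4 The Main Result

Fix a compact set $\mathcal K\subset\mathcal U$. Let $\delta>0$ be the minimum of $\rho_j-\mu_j(\rho_{\mathsf B})$ over $\rho\in\mathcal K$ and $j\notin\mathsf B$, with $\delta=1$ if every resource binds. Choose $r>0$ small enough that:

- the closed $r$-neighborhood of $\mathcal K_{\mathsf B}$ lies in $\mathcal U_{\mathsf B}$;
- $\mu_j(y)\le\mu_j(x)+\delta/2$ whenever $x\in\mathcal K_{\mathsf B}$, $|y-x|\le r$, and $j\notin\mathsf B$.

Let $L$ and $\beta$ be the Lipschitz constant of $\lambda$ and the exponent of Assumption 3.3 on this neighborhood.

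Take $\rho\in\mathcal K$ and $x=\rho_{\mathsf B}$. Let $\Pi$ be the projection of $\mathbb R^d$ onto $\{|z|\le r\}$. An inventory shock $z$ causes the price change and concavity loss

$$f(z)=\lambda(x+\Pi z)-\lambda(x),\qquad \Psi(z)=\phi(x)+\lambda(x)\cdot\Pi z-\phi(x+\Pi z).$$

Let $\Sigma=\operatorname{Cov}Y(x)$, which may be singular, and let $W$ be a Brownian motion with $\operatorname{Cov}W_t=t\Sigma$. Time $t$ corresponds to $1/t$ remaining periods. Define

$$\operatorname{Res}(t)=\min_{\ell\text{ affine}}\mathbb E|f(W_t)-\ell(W_t)|^2,\qquad e(t)=f(W_t)-\int_0^1\mathbb E[f(W_{t/u})\mid W_t]\,du .$$

The first quantity is the residual variance of the price. The second is the current price minus its average forecast over the remaining periods. Finally, set

$$J_n=\int_{1/n}^1\mathbb E\Psi(W_t)\frac{dt}{t^2},\qquad Q_n=\int_{1/n}^1\mathbb E\big[e(t)e(t)^{\mathrm T}\big]\frac{dt}{t^2},\qquad S_n=\int_{1/n}^1\operatorname{Res}(t)\frac{dt}{t^2}.$$

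These depend only on $\Sigma$ and on the price map near $x$. For a modulus $\omega$, write $I_p(n)=\int_{n^{-1/2}}^1\omega(s)^p\,ds/s$.

**Theorem 4.1 (Exact Order of the Optimality Gap).** *Under Assumptions 2.1 and 3.1–3.3, the following hold uniformly over $n\ge1$ and $\rho\in\mathcal K$.*

1. *The dynamic fluid policy has value $V_n^{\mathrm F}(n\rho)=n\phi(x)-J_n+O(1)$.*

2. *Let $\overline H$ and $\underline H$ be positive definite. With the Hessian bounds understood almost everywhere on $\{|y-x|\le r\}$,*
$$\begin{aligned}-\nabla^2\phi\preceq\overline H\quad&\Longrightarrow\quad \mathrm{Gap}_n(\rho)\ge\tfrac12\operatorname{tr}(\overline H^{-1}Q_n)-O(1),\\ -\nabla^2\phi\succeq\underline H\quad&\Longrightarrow\quad \mathrm{Gap}_n(\rho)\le\tfrac12\operatorname{tr}(\underline H^{-1}Q_n)+O(1).\end{aligned}$$

3. *We have $1+\mathrm{Gap}_n(\rho)\ge(1+S_n)/C$. If the problem is strongly concave, then*
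$$1+\mathrm{Gap}_n(\rho)\asymp1+S_n .$$

4. *Suppose that $\phi$ is $C^2$ and $|\nabla^2\phi(y)-\nabla^2\phi(x)|\le\omega(|y-x|)$ for $|y-x|\le r$, where $\omega$ is a modulus. Let $\Gamma=-\frac12\operatorname{tr}(\nabla^2\phi(x)\Sigma)$. Then $V_n^{\mathrm F}(n\rho)$ and $V_n^{\mathrm{OPT}}(n\rho)$ both equal*
$$n\phi(x)-\Gamma\log n+O\big(1+I_1(n)\big).$$
*If the problem is also strongly concave, then $\mathrm{Gap}_n(\rho)=O(1+I_2(n))$.*

*The constants depend only on the primitives, $\mathcal K$, $r$, and the matrix or modulus in the statement.*

For $\omega(s)=Cs^\alpha$, the integral $I_1(n)$ is bounded. By Lemma 3.1, Part 4 therefore contains Theorem 4.1 of Chen and Zhang (2026). In the strongly concave case we can say exactly when their conclusions hold.

**Corollary 4.2.** *Suppose in addition that the problem is strongly concave, and fix $\rho\in\mathcal U$.*

1. *The gap is bounded in $n$ if and only if $\int_0^1\operatorname{Res}(t)\,t^{-2}\,dt<\infty$.*
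2. *For a real number $\gamma$, both values equal $n\phi(x)-\gamma\log n+O(1)$ if and only if this integral is finite and $J_n-\gamma\log n$ is bounded.*
3. *If $\phi$ is $C^2$ and $H=-\nabla^2\phi(x)$, then*
$$\mathrm{Gap}_n(\rho)=\big(\tfrac12+o(1)\big)\operatorname{tr}(H^{-1}Q_n)+O(1)=o(\log n).$$

## 5 Applications

### 5.1 The Multisecretary Model

There is one resource, and accepting a candidate uses one unit. Write the candidate's value as $\lambda(U)$, where $U$ is uniform on $(0,1)$ and $\lambda$ is positive and Lipschitz, with slope bounded above by a negative constant. Then $\phi(y)=\int_0^y\lambda$ and $\Sigma=x(1-x)$. All our assumptions hold on $\mathcal U=(0,1)$ with $\beta=1$.

The first result shows that both error bounds in Part 4 are attained.

**Proposition 5.1 (Sharpness).** *Let $\rho=1/2$, let $\omega\le1/2$ be a modulus, and put $\Omega(s)=\int_0^s\omega$.*

1. *If $\lambda(\frac12+z)=2-z+\Omega(|z|)$, then*
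$$V_n^{\mathrm F}=n\phi(\tfrac12)-\tfrac18\log n+O(1),\qquad 1+\mathrm{Gap}_n\asymp1+I_2(n).$$
*If $\omega(s)=(\log\frac1s)^{-a}$ near zero with $0<a\le\frac12$, then $\mathrm{Gap}_n\sim\frac{\log2}{4}I_2(n)$.*

2. *If $\lambda(\frac12+z)=2-z-\operatorname{sgn}(z)\Omega(|z|)$, then*
$$V_n^{\mathrm F}\le n\phi(\tfrac12)-\tfrac18\log n-I_1(n)/C+C.$$

In both cases $\Gamma=1/8$, and the value density is continuous and lies in $[2/3,2]$ on its support. For $a=1/2$ the gap is asymptotic to $\frac{\log2}{4}\log\log n$. For $a<1/2$ it has order $(\log n)^{1-2a}$.

If the density jumps at the fluid threshold, the two policies no longer share the logarithmic term.

**Proposition 5.2 (A Jump in the Density).** *Suppose that near $x$ the function $\lambda$ has slope $-H_-$ on the left and $-H_+$ on the right. Put $A=\frac{\log2}{8}\,x(1-x)(H_+-H_-)^2$. Then*

$$V_n^{\mathrm F}=n\phi(x)-\tfrac14x(1-x)(H_++H_-)\log n+O(1)$$

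*and*

$$\frac{A\log n}{\max(H_-,H_+)}-O(1)\le \mathrm{Gap}_n\le\frac{A\log n}{\min(H_-,H_+)}+O(1).$$

Both propositions are proved in Appendix D.

### 5.2 The Online Linear Programming Problem of Bray (2025)

Chen and Zhang (2026, Appendix E.3) show that Bray's Assumptions 1–6 give Assumptions 2.1 and 3.2, a $C^2$ fluid value, and their margin condition with exponent one. The proof of Lemma 3.1 then shows that our assumptions hold and that the problem is strongly concave. Hence Corollary 4.2 applies with no extra hypothesis. The gap is always $o(\log n)$, and we know its leading term whenever it is unbounded.

The instances in Proposition 5.1 satisfy Bray's assumptions, since they have a positive shadow price and a continuous positive density around it. Those assumptions therefore do not imply a bounded gap.

## 6 Proof of Theorem 4.1

Let $h_k=n-k$, $\mathcal G_k=\sigma(\theta_1,\dots,\theta_k)$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal G_k]$. Sums over $k$ run from $0$ to $n-1$ unless indicated. Small horizons are absorbed into the constants.

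Call a martingale $(M_k)_{k<n}$ *regular* if $|M_0|\le Cn^{-1/2}$ and $|M_k-M_{k-1}|\le C/h_k$. The Azuma–Hoeffding and Doob inequalities then give

$$\Big\|\max_{j\le k}|M_j|\Big\|_6\le Ch_k^{-1/2}.\tag{2}$$

The map $f$ is $L$-Lipschitz with $f(0)=0$, and $\nabla\Psi=-f$ inside the ball of radius $r$. Thus, for all $z,z'$,

$$|\Psi(z)-\Psi(z')|\le L(|z|+|z'|)\,|z-z'|.\tag{3}$$

### 6.1 The Reference Walk and Its Price Process

Let $Y_k(y)$ be $Y(y)$ evaluated at $\theta_k$. The vectors $\xi_k=x-Y_k(x)$ are i.i.d., bounded and centered, with covariance $\Sigma$. Define

$$Z_k=\sum_{j=1}^k\frac{\xi_j}{h_j},\qquad P_k=f(Z_k),\qquad \bar P_k=\frac1{h_k}\sum_{j=k}^{n-1}\mathbb E_kP_j,\qquad e_k=P_k-\bar P_k .$$

For a sequence $v$, put $(Tv)_k=v_k-\sum_{j<k}v_j/h_{j+1}$. Summing over $k$ gives

$$\sum_k(Tv)_k=v_{n-1}.\tag{4}$$

**Lemma 6.1 (Price Decomposition).** *Let $w=Te$. Then $P-w$ is a regular martingale, $\|e_k\|_6\le Ch_k^{-1/2}$, and*

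$$\sum_kw_k=0,\qquad \sum_k\mathbb Ew_kw_k^{\mathrm T}=\sum_k\mathbb Ee_ke_k^{\mathrm T}+O(1).$$

*Proof.* By (2), $\|P_k\|_6\le Ch_k^{-1/2}$. Averaging gives the same bound for $\bar P_k$, and so for $e_k$.

The identity $h_k\bar P_k=P_k+h_{k+1}\mathbb E_k\bar P_{k+1}$ gives $\mathbb E_k\bar P_{k+1}=\bar P_k-e_k/h_{k+1}$. Hence

$$P_k-w_k=\bar P_k+\sum_{j<k}e_j/h_{j+1}$$

is a martingale. It starts at $\bar P_0$ and has increments $\bar P_{k+1}-\mathbb E_k\bar P_{k+1}$. Since $Z$ has independent increments, $\bar P_{k+1}$ is an $L$-Lipschitz function of $Z_{k+1}$. The martingale is therefore regular.

We have $e_{n-1}=0$, so (4) gives $\sum_kw_k=0$. For $j\le n-2$, column $j$ of $T$ is zero before position $j$, equals $1$ there, and equals $-1/h_{j+1}$ afterwards. These columns are orthogonal; they are Helmert's contrasts. It follows that

$$\sum_kw_kw_k^{\mathrm T}=\sum_{j\le n-2}(1+1/h_{j+1})\,e_je_j^{\mathrm T}.$$

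The terms containing $1/h_{j+1}$ have bounded total expectation. ∎

The next two lemmas connect these sums to the integrals of Section 4. They are proved in Appendix A.

**Lemma 6.2 (Gaussian Approximation).** *We have $\sum_k\mathbb E\Psi(Z_k)=J_n+O(1)$ and $\sum_k\mathbb Ee_ke_k^{\mathrm T}=Q_n+O(1)$.*

**Lemma 6.3 (Square Function).** *We have $1+\operatorname{tr}Q_n\asymp1+S_n$. Moreover, replacing $f$ by a fixed Lipschitz map that agrees with it near zero changes $Q_n$ by an amount bounded in $n$.*

### 6.2 The Value of Shifted Fluid Policies

Consider a policy that computes prices at the normalized inventory plus a shift $v_k$. The shift raises mean consumption now and lowers it in later periods. Its net effect is $Tv$.

**Proposition 6.4 (Shifted Policies).** *Let $v_k\in\mathbb R^d$ be $\mathcal G_k$-measurable with $\|v_k\|_6\le Ch_k^{-1/2}$, and let $u=Tv$. Then $\|u_k\|_6\le Ch_k^{-1/2}$, and some feasible online policy has value*

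$$n\phi(x)-\sum_k\mathbb E\Psi(Z_k+u_k)+O(1).$$

*For $v=0$, the dynamic fluid policy has this value.*

The proof is in Appendix B.

### 6.3 Bounding the Optimal Online Policy

For $p,q\in\mathbb R^d$, define

$$\psi_\theta(p)=\max_a(R_a-p\cdot B_{a,\mathsf B}),\qquad D(q)=\mathbb E\psi_\theta(\lambda(x)+q)+(\lambda(x)+q)\cdot x-\phi(x).$$

Lemma A.1 shows that, for $|z|\le r$,

$$D(q)\ge-\Psi(z)-q\cdot z,\quad\text{with equality if }q=f(z).\tag{5}$$

It also gives a constant $\eta>0$ such that every $q$ with $|q|\le\eta$ equals $f(z)$ for some $|z|<r/2$.

**Proposition 6.5 (Martingale Prices).** *For every regular martingale $M$ with $|M_k|\le\eta$,*

$$V_n^{\mathrm{OPT}}(n\rho)\le n\phi(x)+\sum_k\mathbb E[D(M_k)+M_k\cdot Z_k]+O(1).$$

**Lemma 6.6.** *Under the smoothness hypothesis of Part 4, some regular martingale with $|M_k|\le\eta$ satisfies*

$$\sum_k\mathbb E[D(M_k)+M_k\cdot Z_k]\le-\Gamma\log n+C(1+I_1(n)).$$

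Both are proved in Appendix C.

### 6.4 Completion of the Proof

**Part 1.** Combine Proposition 6.4 for $v=0$ with Lemma 6.2.

For Part 2, let $M=P-w$. Lemmas 6.1 and 6.2 give $\sum_k\mathbb E|w_k|_A^2=\operatorname{tr}(AQ_n)+O(1)$ for any fixed positive definite $A$.

**Part 2, lower bound.** Take $v=\overline H^{-1}e$, so that $u=\overline H^{-1}w$. On the event $|Z_k|+|u_k|\le r$,

$$\Psi(Z_k)-\Psi(Z_k+u_k)\ge P_k\cdot u_k-\tfrac12|u_k|^2_{\overline H}.$$

Off this event, both sides are $O((|Z_k|+|u_k|)^2)$. The sixth-moment bounds show that their expected contribution there is $O(h_k^{-3})$. Since $u$ is adapted and sums to zero,

$$\sum_k\mathbb E[M_k\cdot u_k]=\mathbb E\Big[M_{n-1}\cdot\sum_ku_k\Big]=0.$$

We may therefore replace $P_k$ by $w_k$ after summing and taking expectations. Proposition 6.4 yields

$$\mathrm{Gap}_n\ge\tfrac12\sum_k\mathbb E|w_k|^2_{\overline H^{-1}}-O(1).$$

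**Part 2, upper bound.** Let $|z|\le r$ and $|q|\le\eta$, and write $q=f(z')$ with $|z'|<r/2$. By (5) and strong convexity of $\Psi$,

$$\begin{aligned}D(q)+q\cdot z+\Psi(z)&=\Psi(z)-\Psi(z')-q\cdot(z'-z)\\&\le(f(z)-q)\cdot(z'-z)-\tfrac12|z'-z|^2_{\underline H}\ \le\ \tfrac12|f(z)-q|^2_{\underline H^{-1}}.\end{aligned}\tag{6}$$

Let $\tau$ be the first $k$ with $|M_k|>\eta/2$ or $h_k\le n_1$. For a large constant $n_1$ and $n>n_1$, the martingale $M_{k\wedge\tau}$ is regular and bounded by $\eta$.

Put $q=M_{k\wedge\tau}$ and $z=Z_k$. On the event $\{k<\tau,\ |Z_k|\le r\}$, inequality (6) applies with $f(z)-q=w_k$. By (2), the complementary event has probability $O(h_k^{-3})$. The left side of (6) is always at most $C(1+|Z_k|)$, so that event contributes $O(h_k^{-3/2})$ by Cauchy–Schwarz. Proposition 6.5 now gives

$$V_n^{\mathrm{OPT}}\le n\phi(x)-\sum_k\mathbb E\Psi(Z_k)+\tfrac12\sum_k\mathbb E|w_k|^2_{\underline H^{-1}}+O(1).$$

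The first two terms equal $V_n^{\mathrm F}+O(1)$.

**Part 3.** Apply Part 2 with $\overline H=LI$ and, in the strongly concave case, with $\underline H=I/C$. Then use Lemma 6.3 and $\mathrm{Gap}_n\ge0$.

**Part 4.** Let $H=-\nabla^2\phi(x)$. For all $z$, Taylor's theorem gives

$$|\Psi(z)-\tfrac12z^{\mathrm T}Hz|\le|z|^2\omega(|z|)+C|z|^4,\qquad |f(z)+Hz|\le|z|\,\omega(|z|)+C|z|^2,$$

where the last term in each bound covers $|z|>r$. Concavity gives $\omega(|z|)\le\omega(\sqrt t)(1+|z|/\sqrt t)$. Hence

$$|\mathbb E\Psi(W_t)-\Gamma t|\le Ct\,\omega(\sqrt t)+Ct^2,\qquad \operatorname{Res}(t)\le Ct\,\omega(\sqrt t)^2+Ct^2 .$$

Integrating, $J_n=\Gamma\log n+O(1+I_1(n))$ and $S_n=O(1+I_2(n))$. Parts 1 and 3 give the claims about $V_n^{\mathrm F}$ and the gap. The claim about $V_n^{\mathrm{OPT}}$ follows from Proposition 6.5, Lemma 6.6, and $V_n^{\mathrm{OPT}}\ge V_n^{\mathrm F}$. ∎

*Proof of Corollary 4.2.* Statements 1 and 2 follow from Parts 1 and 3 of the theorem.

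For statement 3, fix $\varepsilon\in(0,1)$. Shrink $r$ until $(1-\varepsilon)H\preceq-\nabla^2\phi\preceq(1+\varepsilon)H$ on the ball. By Lemma 6.3 this changes $Q_n$ by a bounded amount. Apply Part 2. If the nondecreasing sequence $\operatorname{tr}(H^{-1}Q_n)$ is bounded, so is the gap. Otherwise, divide by it, let $n\to\infty$, and then let $\varepsilon\to0$. Finally, a continuous Hessian admits a modulus on the ball, and $I_2(n)=o(\log n)$ for every modulus. ∎

## 7 Conclusion

For strongly concave problems with Lipschitz prices and a fixed binding set, the loss from re-solving is determined, up to constants, by the nonlinear part of the price response. It can be bounded, grow slowly, or have the same order as the logarithmic correction itself. Without strong concavity, our lower bound and the expansion in Part 4 still hold, but we have no matching upper bound.

## A Preliminaries for the Proof of Theorem 4.1

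### A.1 Local Properties of the Fluid Relaxation

Statement 1 below corresponds to Lemmas 3.1, 3.2, and A.1 of Chen and Zhang (2026). We include a proof because our hypotheses are weaker.

**Lemma A.1.**

1. *For $y\in\mathcal U_{\mathsf B}$, we have $\lambda(y)\ge0$ and $\mathbb ER_{a(y)}=\phi(y)$. If $\rho'_{\mathsf B}=y$ and $\rho'_j>\mu_j(y)$ for all $j\notin\mathsf B$, then $(\lambda(y),0)$ is the only minimizer of (1) at $\rho'$.*
2. *Relation (5) holds.*
3. *There is a constant $\eta>0$ such that $\Psi(z)\ge\eta r$ whenever $|z|=r/2$. Every $q$ with $|q|\le\eta$ equals $f(z)$ for some $|z|<r/2$.*
4. *There is a measurable function $\kappa_\theta(s)$, $s>0$, with $\mathbb E\kappa_\theta(s)\le Cs^\beta$ and the following property. If $|q|\le s$ and action $a$ attains $\psi_\theta(\lambda(x)+q)$, then $|B_{a,\mathsf B}-Y(x)|\le\kappa_\theta(s)$.*

*Proof.* (1) Choose $\rho^0\in\mathcal U$ with $\rho^0_{\mathsf B}=y$. Any minimizer at $\rho^0$ is a supergradient of $\phi^{\mathrm F}$, and so equals $(\lambda(y),0)$. Since $\mathbb EY(y)=y$, evaluating (1) there gives $\phi(y)=\mathbb ER_{a(y)}$.

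Using the action $a(y)$, the objective at $\rho'$ is at least $\phi(y)+\sum_{j\notin\mathsf B}p_j(\rho'_j-\mu_j(y))$. The price $(\lambda(y),0)$ attains $\phi(y)$. Every minimizer at $\rho'$ therefore vanishes off $\mathsf B$ and is also a minimizer at $\rho^0$.

(2) The same action gives $\mathbb E\psi_\theta(p)\ge\phi(y)-p\cdot y$, with equality at $p=\lambda(y)$. Taking $y=x+z$ proves (5). This also shows that $\Psi$ is convex and nonnegative on the ball of radius $r$.

(3) If $|z|=r/2$, then $|z+f(z)/L|\le r$. Since $\nabla\Psi=-f$ is $L$-Lipschitz,

$$0\le\Psi(z+f(z)/L)\le\Psi(z)-|f(z)|^2/(2L).$$

Assumption 3.3 bounds $|f(z)|$ below, which gives $\eta$. For $|q|\le\eta$, the function $\Psi(z)+q\cdot z$ is positive on $|z|=r/2$ and vanishes at zero. It thus has an interior minimizer, at which $f(z)=q$.

(4) Let $g(q)=\psi_\theta(\lambda(x)+q)-\psi_\theta(\lambda(x))+q\cdot Y(x)$. This function is convex, with $0\le g(q)\le C|q|$ and $\mathbb Eg=D$. For $|q|\le\eta$, statements 2 and 3 and Assumption 3.3 give $D(q)\le|q||z|\le C|q|^{1+\beta}$. The linear bound on $g$ extends this estimate to all $q$.

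Define $\kappa_\theta(s)$ as $s^{-1}$ times the sum of $g$ over the $2d$ vertices of the $\ell^1$ ball of radius $2\sqrt d\,s$. Then $\mathbb E\kappa_\theta(s)\le Cs^\beta$. The vector $Y(x)-B_{a,\mathsf B}$ is a subgradient of $g$ at $q$. By convexity and nonnegativity,

$$s\,|Y(x)-B_{a,\mathsf B}|\le\max_{|q'|\le2s}g(q')\le s\,\kappa_\theta(s).\qquad∎$$

### A.2 Proof of Lemma 6.2

Let $\mathcal W_2$ be the quadratic Wasserstein distance. For $1\le i\le h$, put $X_{i,h}=\sum_{l=i}^{h-1}\xi_l/l$. We first show that

$$\mathcal W_2(X_{i,h},W_{1/i-1/h})\le Ci^{-5/9}.\tag{7}$$

Let $X'$ be a centered Gaussian vector with the covariance of $X_{i,h}$. Mollifying a 1-Lipschitz function $F$ at scale $\varepsilon$ changes it by at most $\varepsilon$ and makes its third derivatives $O(\varepsilon^{-2})$. Lindeberg's replacement argument then gives

$$|\mathbb EF(X_{i,h})-\mathbb EF(X')|\le2\varepsilon+C\varepsilon^{-2}\sum_{l\ge i}l^{-3}.$$

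Take $\varepsilon=i^{-2/3}$. By Kantorovich–Rubinstein duality, there is a coupling with $\|X_{i,h}-X'\|_1\le Ci^{-2/3}$. Both vectors have $L^4$ norm at most $Ci^{-1/2}$. The inequality $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$ gives $\|X_{i,h}-X'\|_2\le Ci^{-5/9}$. Finally, $\sum_{l=i}^{h-1}l^{-2}$ differs from $1/i-1/h$ by at most $i^{-2}$, and $\mathcal W_2(W_s,W_t)\le C|s-t|^{1/2}$. This proves (7).

Now fix $k$, let $h=h_k$, and take $t=1/s$ with $s\in[h,h+1]$. Since $Z_k$ has the law of $X_{h,n}$, there is a coupling with

$$\|Z_k-W_t\|_2\le C\varepsilon_h,\qquad \varepsilon_h=h^{-5/9}+n^{-1/2}.$$

We can write $e_k=G(Z_k)$ and $e(t)=\widetilde G(W_t)$, where

$$G(z)=f(z)-\frac1h\sum_{i=1}^h\mathbb Ef(z+X_{i,h}),\qquad \widetilde G(z)=f(z)-\int_0^1\mathbb Ef(z+W_{t/u-t})\,du .$$

If $v=hu\in(i-1,i]$, then $|(t/u-t)-(1/i-1/h)|\le2/(iv)$. Together with (7), this gives

$$\sup_z|G(z)-\widetilde G(z)|\le\frac Ch\sum_{i=1}^h\Big(i^{-5/9}+\int_{i-1}^i(iv)^{-1/2}dv\Big)\le Ch^{-5/9}.$$

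Since $\widetilde G$ is $2L$-Lipschitz, $\|e_k-e(t)\|_2\le C\varepsilon_h$ under the coupling. All of $Z_k$, $W_t$, $e_k$, and $e(t)$ have $L^2$ norm $O(h^{-1/2})$. Using (3),

$$|\mathbb E\Psi(Z_k)-\mathbb E\Psi(W_t)|+\big|\mathbb Ee_ke_k^{\mathrm T}-\mathbb Ee(t)e(t)^{\mathrm T}\big|\le Ch^{-1/2}\varepsilon_h .$$

Integrate over $s\in[h,h+1]$ and sum over $h\le n$. The errors total $O(1)$, and the range $s\in[n,n+1]$ contributes $O(1/n)$. The substitution $t=1/s$ finishes the proof. ∎

### A.3 Proof of Lemma 6.3

Put $b(t)=\sqrt{\operatorname{Res}(t)/t}$ and $q(t)=\|e(t)\|_2/\sqrt t$. Both are bounded on $(0,\infty)$ because $|f(z)|\le L|z|$. Let $[\,\cdot\,]$ denote the norm of $L^2([1/n,1],dt/t)$, so that $[b]^2=S_n$ and $[q]^2=\operatorname{tr}Q_n$. For $g\in\{b,q\}$ and $a\ge1$, a change of variables gives

$$[g(a\,\cdot)]\le[g]+C\sqrt{\log a}.\tag{8}$$

**Bounding $b$ by $q$.** Fix $t$. For $s\ge t$, let

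$$F(s)=\mathbb E[f(W_s)\mid W_t],\qquad \bar F(s)=s\int_s^\infty F(v)\,v^{-2}\,dv.$$

By the Markov property, $\mathbb E[e(s)\mid W_t]=F(s)-\bar F(s)=-s\bar F'(s)$. Hence

$$f(W_t)-F(2t)=e(t)-\mathbb E[e(2t)\mid W_t]+\int_t^{2t}\mathbb E[e(s)\mid W_t]\,\frac{ds}s .$$

Expand $f(W_{2t})$ in Hermite polynomials on the range of $\Sigma$. The terms of degree at least two have total squared norm $\operatorname{Res}(2t)$. By Mehler's formula, conditioning on $W_t$ preserves the degree $j$ of each term and multiplies its norm by $2^{-j/2}$. So $F(2t)$ lies within $\frac12\sqrt{\operatorname{Res}(2t)}$ of an affine function of $W_t$ in $L^2$. Therefore

$$b(t)\le2^{-1/2}b(2t)+q(t)+\sqrt2\,q(2t)+\int_1^2q(at)\,da .$$

Minkowski's inequality and (8) give $(1-2^{-1/2})[b]\le C(1+[q])$.

**Bounding $q$ by $b$.** Write $N_s(g)=\|g(W_s)\|_2$, and let $\ell_s$ attain $\operatorname{Res}(s)$. We use two facts.

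- For $s\le s'\le2s$, comparing Gaussian densities on the range of $\Sigma$ gives $N_s(g)\le2^{d/4}N_{s'}(g)$.
- For affine $\ell$, the ratio $N_s(\ell)/\sqrt s$ is nonincreasing in $s$.

The first fact gives $N_s(\ell_{2s}-\ell_s)\le C\sqrt s\,(b(s)+b(2s))$. Telescoping and using the second,

$$N_{2^it}(f-\ell_t)\le C\sqrt{2^it}\,\sum_{j=0}^ib(2^jt).$$

Subtracting an affine map from $f$ does not change $e(t)$, since $W$ is a martingale. Subtract $\ell_t$, and split the integral defining $e(t)$ over the intervals $u\in(2^{-i},2^{1-i}]$. This gives

$$q(t)\le\frac C{\sqrt t}\sum_{i\ge0}2^{-i}N_{2^it}(f-\ell_t)\le C\sum_{j\ge0}2^{-j/2}b(2^jt).$$

By Minkowski's inequality and (8), $[q]\le C(1+[b])$.

**Changing $f$ away from zero.** If $\tilde f$ is Lipschitz and agrees with $f$ near zero, then $|f(z)-\tilde f(z)|\le C|z|^{3/2}$. So $e(t)$ changes by $O(t^{3/4})$ in $L^2$. The integrand of $Q_n$ changes by $O(t^{-3/4})$, which is integrable. ∎

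## B Proof of Proposition 6.4

The bound on $\|u_k\|_6$ follows from $\sum_{i\ge h}i^{-3/2}\le Ch^{-1/2}$.

### B.1 An Unconstrained Trajectory

We first ignore feasibility. Start from $\hat N_0=0\in\mathbb R^m$ and write $N_k=(\hat N_k)_{\mathsf B}$. In period $k+1$, take the static action at

$$y_k=x+\Pi(N_k+u_k),$$

and call its consumption $\hat Y_{k+1}$. For $k\le n-2$, set

$$\hat N_{k+1}=\hat N_k+\frac{\mu(y_k)-\hat Y_{k+1}}{h_{k+1}}.$$

Then $\hat N$ is a regular martingale. By Lemma A.1, the expected total reward is

$$\sum_k\mathbb E\phi(y_k)=n\phi(x)+\lambda(x)\cdot\sum_k\mathbb E\,\Pi(N_k+u_k)-\sum_k\mathbb E\Psi(N_k+u_k).$$

The middle term is $O(1)$. Indeed, the sixth-moment bounds show that removing $\Pi$ changes its $k$th summand by $O(h_k^{-3})$. Also $\mathbb EN_k=0$, and $\sum_ku_k=v_{n-1}$ by (4).

We next replace $N$ by $Z$. Bounded consumption and statement 4 of Lemma A.1 give

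$$\mathbb E|Y_{k+1}(y_k)-Y_{k+1}(x)|^2\le C\,\mathbb E|y_k-x|^\beta\le Ch_k^{-\beta/2}.$$

The increments of the martingale $N-Z$ thus have second moments $O(h_k^{-2-\beta/2})$. Summing them gives $\|N_k-Z_k\|_2\le Ch_k^{-1/2-\beta/4}$. By (3),

$$\mathbb E|\Psi(N_k+u_k)-\Psi(Z_k+u_k)|\le Ch_k^{-1-\beta/4}.$$

These errors are summable, so the unconstrained trajectory has the stated value.

### B.2 Stopping and Feasibility

The normalized inventory $\rho_k$ of this trajectory starts at $\rho$ and satisfies

$$\rho_{k+1}=\rho_k+\frac{\rho_k-\mu(y_k)}{h_{k+1}}+\hat N_{k+1}-\hat N_k .\tag{9}$$

For a constant $n_0\ge1$, let $\tau$ be the first $k$ at which

$$h_k\le n_0\quad\text{or}\quad\max\{|\hat N_k|,|u_k|,|v_k|\}>\min(r,\delta)/3.$$

For $k<\tau$ we have $y_k=x+N_k+u_k$. Induction on (9) then gives, for $k<\tau$ and $j\notin\mathsf B$,

$$(\rho_k)_{\mathsf B}=y_k-v_k,\qquad \rho_{k,j}\ge\rho_{0,j}+\hat N_{k,j}\ge\mu_j(x)+2\delta/3>\mu_j(y_k).$$

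The first relation uses $u_{k+1}-v_{k+1}=u_k-v_k-v_k/h_{k+1}$. The second uses the positive drift of the slack coordinates at all earlier steps.

In particular, $(\rho_k)_{\mathsf B}$ is within $r$ of $x$, and every coordinate of $\rho_k$ is bounded below by a positive constant. For large $n_0$, all actions are therefore feasible in period $k+1$ whenever $k<\tau$.

Following this trajectory for $\tau$ periods and rejecting afterwards is a feasible online policy. When $v=0$, statement 1 of Lemma A.1 shows that the dynamic fluid policy takes the same first $\tau$ actions.

Under each of these rules, the reward in a period lies between $0$ and $\max_aR_a^+$. Their values thus differ by at most $\bar r\,\mathbb Eh_\tau$. Markov's inequality with sixth moments gives

$$\mathbb Eh_\tau\le n_0+C\sum_kh_k\cdot h_k^{-3}=O(1).\qquad∎$$

## C Proofs of Proposition 6.5 and Lemma 6.6

### C.1 Proof of Proposition 6.5

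Put $M_n=M_{n-1}$ and $\Lambda_k=\lambda(x)+M_k$. Lemma A.1 shows that $\Lambda_k\ge0$.

Consider any feasible online policy, and let $X_k$ be its binding consumption in period $k$. Feasibility gives $\Lambda_n\cdot(nx-\sum_{k=1}^nX_k)\ge0$. The martingale property gives $\mathbb E[\Lambda_n\cdot X_k]=\mathbb E[\Lambda_k\cdot X_k]$. Hence

$$V_n^{\mathrm{OPT}}\le n\Lambda_0\cdot x+\sum_{k=1}^n\mathbb E\psi_{\theta_k}(\Lambda_k).\tag{10}$$

For $1\le k<n$, let $\Delta_k=M_k-M_{k-1}$, and let action $a$ attain $\psi_{\theta_k}(\Lambda_k)$. We have $|M_k|\le s_k:=|M_{k-1}|+C/h_k$, so Lemma A.1 gives

$$\psi_{\theta_k}(\Lambda_k)-\psi_{\theta_k}(\Lambda_{k-1})\le-\Delta_k\cdot B_{a,\mathsf B}\le-\Delta_k\cdot Y_k(x)+\frac C{h_k}\kappa_{\theta_k}(s_k).$$

Since $s_k$ is independent of $\theta_k$, inequality (2) shows that the last term has expectation $O(h_k^{-1-\beta/2})$. This is summable.

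As $\mathbb E\Delta_k=0$, we have $-\mathbb E[\Delta_k\cdot Y_k(x)]=\mathbb E[\Delta_k\cdot\xi_k]$. Orthogonality of martingale increments gives

$$\sum_{k=0}^{n-1}\mathbb E[M_k\cdot Z_k]=\sum_{k=0}^{n-1}\sum_{j=1}^k\frac{\mathbb E[\Delta_j\cdot\xi_j]}{h_j}=\sum_{j=1}^{n-1}\mathbb E[\Delta_j\cdot\xi_j].$$

Finally, $\Lambda_0\cdot x+\mathbb E\psi_{\theta_k}(\Lambda_{k-1})=\phi(x)+\mathbb ED(M_{k-1})$ for $1\le k\le n$. Substituting these relations into (10) proves the proposition. ∎

### C.2 Proof of Lemma 6.6

**Construction.** Set $M_0=0$ and fix a large constant $n_1$. For $k\le n-2$, write $h=h_{k+1}$ and $\zeta=\xi_{k+1}/h$. Call step $k$ *active* if $h\ge n_1$ and $|M_k|\le\eta/2$. At an inactive step, put $M_{k+1}=M_k$.

At an active step $|\zeta|<r/2$. Let $z_k$ minimize

$$\mathbb E_k\Psi(z+\zeta)+M_k\cdot z\quad\text{over }|z|\le r/2.$$

The gradient of $\Psi$ is injective on the ball by Assumption 3.3, so $\Psi$ is strictly convex there. The minimizer is thus unique and continuous in $M_k$.

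By Jensen's inequality and Lemma A.1, the objective is at least $3\eta r/4$ on the boundary. At zero it is $O(h^{-2})$. So $z_k$ is interior, and $\mathbb E_kf(z_k+\zeta)=M_k$. Put

$$M_{k+1}=f(z_k+\zeta).$$

This defines a regular martingale, bounded by $\eta$ when $n_1$ is large. Moreover, $|f(z_k)-M_k|\le C/h$, so $|z_k|\le C(|M_k|+1/h)^\beta$.

**Drift.** Let $G_k=D(M_k)+M_k\cdot Z_k$, so that $G_0=0$. At inactive steps $G$ has zero drift. At active steps, (5) gives

$$G_{k+1}=-\Psi(z_k+\zeta)+M_{k+1}\cdot(Z_k-z_k),\qquad G_k\ge-\Psi(z_k)+M_k\cdot(Z_k-z_k).$$

By Taylor's theorem,

$$\mathbb E_kG_{k+1}-G_k\le\Psi(z_k)-\mathbb E_k\Psi(z_k+\zeta)\le\frac{-\Gamma+C\,\omega(|z_k|+C/h)}{h^2}.$$

By (2), step $k$ is inactive with probability at most $C/h$. By (2) and concavity, the expectation of $\omega(|z_k|+C/h)$ on the active event is at most $C\omega(h^{-\beta/2})$. Therefore

$$\sum_k\mathbb EG_k=\sum_{k\le n-2}h_{k+1}\,\mathbb E[G_{k+1}-G_k]\le-\Gamma\log n+C+C\sum_{h=1}^{n}\frac{\omega(h^{-\beta/2})}h .$$

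Since $\beta\le1$, comparison with an integral bounds the last sum by $\omega(1)+(2/\beta)I_1(n)$. ∎

## D Proofs for Sections 3 and 5

### D.1 Proof of Lemma 3.1

A $C^2$ function has a locally Lipschitz gradient, and Assumption 3.2 is the same in both papers. It remains to verify Assumption 3.3.

Let $d_a$ be the $\ell^1$ distance between $B_{a,\mathsf B}$ and $Y(y)$. Let $g_a\ge0$ be the score of $a(y)$ minus that of $a$ at the price $\lambda(y)$. The margin condition of Chen and Zhang states that

$$\mathbb E\max_a d_a\mathbb 1\{g_a\le t\,d_a\}\le Ct^\beta$$

for some $\beta>0$ and all small $t\ge0$, uniformly over $y$ in a compact set. We may assume $\beta\le1$.

As in their Lemma A.3, optimality of $a=a(y')$ at $\lambda(y')$ gives $g_a\le t\,d_a$ with $t=|\lambda(y)-\lambda(y')|$. Thus $|y-y'|\le\mathbb E|Y(y)-Y(y')|\le Ct^\beta$ for small $t$. Boundedness of the compact set covers the remaining values of $t$. ∎

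### D.2 A Gaussian Integral

**Lemma D.1.** *Let $d=1$. If $f$ is replaced by $z\mapsto|z|$, then $\mathbb Ee(t)^2=\Sigma\,t\log2$.*

*Proof.* By scaling, take $\Sigma=t=1$. Let $a_k$ be the coefficients of $|z|$ in the orthonormal Hermite basis. The odd coefficients vanish, and integration by parts gives

$$a_{2j}^2=\frac2\pi\binom{2j}j\frac{4^{-j}}{(2j-1)^2}.$$

By homogeneity and Mehler's formula, the $k$th coefficient of $e(1)$ is

$$a_k\Big(1-\int_0^1u^{(k-1)/2}du\Big)=a_k\,\frac{k-1}{k+1}.$$

Consequently,

$$\mathbb Ee(1)^2=\frac2\pi\sum_{j\ge0}\binom{2j}j\frac{4^{-j}}{(2j+1)^2}=\frac2\pi\int_0^1\frac{\arcsin s}s\,ds=\log2.\qquad∎$$

### D.3 Proof of Proposition 5.1

In both cases $\Sigma=1/4$, $\phi''(\frac12)=-1$, and $|\phi''(\frac12+z)+1|=\omega(|z|)$.

(1) The function $\Psi(z)-\frac12(\Pi z)^2$ is odd. Hence $\mathbb E\Psi(W_t)=t/8+O(t^2)$, and Part 1 of Theorem 4.1 gives the formula for $V_n^{\mathrm F}$. Part 4 gives the upper bound on the gap.

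For the lower bound, note that even and odd functions of $W_t$ are orthogonal. The even part of $f$ is $\Omega(|\Pi z|)$, so

$$\operatorname{Res}(t)\ge\operatorname{Var}\Omega(|\Pi W_t|).$$

The events $|W_t|\le\sqrt t$ and $|W_t|\ge2\sqrt t$ have positive probabilities that do not depend on $t$. For $2\sqrt t\le r$, it follows that

$$\operatorname{Res}(t)\ge\big(\Omega(2\sqrt t)-\Omega(\sqrt t)\big)^2/C\ge t\,\omega(\sqrt t)^2/C .$$

Part 3 now gives the lower bound.

Now let $\omega(s)=(\log\frac1s)^{-a}$ near zero. By Lemma 6.3, we may compute $Q_n$ up to $O(1)$ with $f$ replaced by $-z+\Omega(|z|)$. The linear term does not affect $e(t)$. As $t\to0$,

$$\frac{\Omega(\sqrt t\,|z|)}{\sqrt t\,\omega(\sqrt t)}\to|z| .$$

The function $s^{-1/2}\omega(s)$ is decreasing near zero and bounded away from zero's neighborhood, so this ratio is at most $C(|z|+|z|^{3/2})$. Since $u^{-3/4}$ is integrable on $(0,1)$, dominated convergence and Lemma D.1 give

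$$\mathbb Ee(t)^2\sim\tfrac{\log2}4\,t\,\omega(\sqrt t)^2 .$$

Thus $Q_n\sim\frac{\log2}2I_2(n)\to\infty$. Statement 3 of Corollary 4.2, with $H=1$, gives the claim.

(2) Here $\Psi(z)=\frac12(\Pi z)^2+\int_0^{|\Pi z|}\Omega$. Concavity of $\omega$ gives $\int_0^s\Omega\ge s^2\omega(s)/6$. For $\sqrt t\le r$, restricting the second term to the event $|W_t|\ge\sqrt t$ yields

$$\mathbb E\Psi(W_t)\ge t/8+t\,\omega(\sqrt t)/C-Ct^2 .$$

Part 1 of Theorem 4.1 completes the proof. ∎

### D.4 Proof of Proposition 5.2

Choose $r$ so that $\lambda$ is affine on each side of $x$ within distance $r$. On this ball, $\Psi(z)=\frac12H_\pm z^2$ according to the sign of $z$. Therefore

$$\mathbb E\Psi(W_t)=\tfrac14\Sigma(H_++H_-)\,t+O(t^2),$$

and Part 1 of Theorem 4.1 gives the formula for $V_n^{\mathrm F}$.

On the same ball,

$$f(z)=-\tfrac12(H_++H_-)z-\tfrac12(H_+-H_-)|z|.$$

Lemmas 6.3 and D.1 give $Q_n=2A\log n+O(1)$. Apply Part 2 with $\overline H=\max(H_-,H_+)$ and $\underline H=\min(H_-,H_+)$. ∎
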